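# TabCat: Attention in Time Additive in Length and Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We present TabCat, a deterministic approximation to softmax attention whose cost is governed by the sum of the sequence length $n$ and the approximation rank $r$. The WildCat guarantee of Schröder and Mackey costs $nr^2$ operations, and any method that writes down its low-rank factors costs at least $nr$. In every dimension $d\in o(\log n)$, TabCat reaches the same accuracy in $(n+r)\,n^{o(1)}$ time per bit of working precision, with a rank that is never larger. The near-linear regime therefore grows from $r\in n^{o(1)}$ to all $r\le n^{1+o(1)}$. In particular, error $e^{-L}$ for logits of size up to $L$ costs $n^{1+o(1)}L$ bit operations for all $L\le dn^{1/d}$, which is unconditionally optimal up to the $n^{o(1)}$ factor. We also lower the runtime exponent in higher dimensions and support causal masking. The algorithm never forms its features. It applies them exactly, using finite-field methods for multipoint polynomial evaluation.

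## 1 Introduction

Transformers (Vaswani et al., 2017) compare each of $n$ queries with each of $n$ keys, so direct evaluation of attention takes quadratic time. How much of that time can be saved depends on the dimension $d$, a bound $R$ on the logits, and the target error $e^{-L}$.

The strongest high-accuracy guarantees in growing dimension come from low-rank approximation. Alman and Song (2023) use polynomial features to obtain polynomially small error in near-linear $n^{1+o(1)}$ time. Schröder and Mackey (2026) obtain super-polynomially small error with WildCat, a weighted coreset method. For $d\in o(\log n)$, their main theorem gives near-linear time when $R,L\le d\,n^{o(1/d)}$.

Both methods spend at least $r$ operations per token on a rank-$r$ approximation, so both are near-linear only when $r\in n^{o(1)}$. A better choice of features cannot remove this restriction, because the rank must grow with the precision (Prop. 1).

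We remove it with TabCat (**Tab**ulated **C**urve **At**tention), which stores a table of roughly $r$ entries and touches very few of them per token. Our contributions are as follows.

1. For $d\in o(\log n)$, TabCat meets the WildCat error bound deterministically, with $n+r$ in place of $nr^2$ in the runtime (Thm. 2). When $R>L$, the rank also falls from about $(R/d)^d$ to about $(\sqrt{RL}/d)^d$.
2. For $d\to\infty$ with $d\in o(\log n)$, the runtime is near-linear whenever $L\le dn^{1/d}$ and $RL\le d^2n^{2/d}$ (Cor. 1).
3. For all $d\in o(\log n)$, including bounded $d$, the bit complexity is optimal up to $n^{o(1)}$ when $1\le R\le L\le dn^{1/d}$ (Cor. 2).
4. In every dimension, the per-token factor $r^2$ can be replaced by $r^{0.69}$. For $d=\delta\log n$ and $R,L\in\Theta(\log n)$, the excess runtime exponent falls from order $\delta\log(1/\delta)$ to $O(e^{-1/\delta}/\delta)$ as $\delta\to0$ (Thm. 3).
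5. For $d\in o(\log n)$, causal attention can be computed online at an amortised cost of about $\sqrt r$ per token (Cor. 3).

**Notation.** Logarithms are natural, and $\|\cdot\|_{\max}$ is the largest absolute entry. For $\alpha\in\mathbb N_0^d$ we write $|\alpha|=\sum_j\alpha_j$, $\alpha!=\prod_j\alpha_j!$ and $x^\alpha=\prod_jx_j^{\alpha_j}$, with $0^0=1$. The function
$$\mathcal E(x,y)\triangleq x\log(1+y/x)+y\log(1+x/y)$$
is increasing in each argument and homogeneous of degree one. It satisfies $\binom{s+d}{d}\le e^{\mathcal E(s,d)}$ and
$$(1+s/d)^d\le e^{\mathcal E(s,d)}\le e^d(1+s/d)^d.\tag{1}$$
Time means bit operations on a random access machine that can read its inputs to any requested precision. Implied constants are absolute unless a parameter is declared fixed.

## 2 Tabulated Curve Attention

Given queries $\mathbf Q=(q_i)_{i\le m}$, keys $\mathbf K=(k_l)_{l\le n}$ and values $\mathbf V=(v_l)_{l\le n}$ in $\mathbb R^d$, the target is
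$$\mathbf O=\mathbf D^{-1}\mathbf A\mathbf V,\qquad \mathbf A_{il}=e^{\beta\langle q_i,k_l\rangle},\qquad \mathbf D=\operatorname{diag}(\mathbf A\mathbf 1).$$
Let $R>0$ bound $\beta\max_i\|q_i\|_2\max_l\|k_l\|_2$. After rescaling, we assume that $\beta=1$, that $\|\mathbf V\|_{\max}=1$, and that all queries and keys lie in $\mathcal B\triangleq\{x:\|x\|_2^2\le R\}$.

Fix $\varepsilon=e^{-L}$ with $L\ge1$. We define the working precision, order and rank by
$$\Lambda\triangleq2+R+L,\qquad s_\star\triangleq\begin{cases}L/\log(eL/R)&R\le L,\\ \sqrt{RL}&R>L,\end{cases}\qquad r_\star\triangleq e^{\mathcal E(s_\star,d)}.$$

For comparison, we recall the parameters of Schröder and Mackey (2026, Thm. 2). For $L=a\log n$ with $a\ge\frac12$, they are
$$\gamma=\frac R{\log n},\quad \delta=\frac d{\log n},\quad \sigma=\frac{a+\gamma}{W_0\big(\frac1{2\rho_0\gamma}+\frac1{\rho_0}\big)},\quad r_{\mathrm W}\triangleq n^{\mathcal E(\sigma,\delta)},\tag{2}$$
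where $W_0$ is the Lambert function and $\rho_0\approx3.19$.

### 2.1 Relative-error attention approximation

It suffices to approximate each entry of $\mathbf A$ with small relative error. The proof is in App. A.

**Lemma 1 (Relative error guarantee).** *Suppose $|\widehat{\mathbf A}_{il}-\mathbf A_{il}|\le\eta\mathbf A_{il}$ for all $i,l$, where $\eta\le\frac12$. Then*
$$\|\operatorname{diag}(\widehat{\mathbf A}\mathbf 1)^{-1}\widehat{\mathbf A}\mathbf V-\mathbf O\|_{\max}\le4\eta\|\mathbf V\|_{\max}.$$

We build $\widehat{\mathbf A}$ from kernels whose features are monomials in only $d$ quantities.

**Definition 1 (Monomial kernel).** A *monomial kernel* of order $s$ and height $H\ge\max(s,2)$ is a function on $\mathcal B\times\mathcal B$ of the form
$$\kappa(q,k)=w(q)\,w(k)\sum_{|\alpha|\le s}c_\alpha\,x(q)^\alpha x(k)^\alpha,\qquad x:\mathcal B\to\mathbb R^d.$$
Each of the numbers $w(q)$, $c_\alpha$ and $x_j(q)^\ell$ with $\ell\le s$ must have modulus at most $e^H$. Each must also be computable to within $2^{-b}$ in time $(b+H)(2d\log(b+H))^{O(1)}$.

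### 2.2 Monomial features via Taylor expansion and lattice quadrature

When $R\le L$, we use the familiar Taylor kernel. The following estimate is proved in App. B.

**Lemma 2 (Taylor guarantee).** *Let $s\in O(\Lambda)$ be an integer. Suppose that either*

- *(i) $R\le L$ and $s\ge8s_\star$, or*
- *(ii) $s\ge\sigma\log n+2$ in the setting of (2).*

*Then $\sum_{|\alpha|\le s}q^\alpha k^\alpha/\alpha!$ is a monomial kernel of height $O(\Lambda\log\Lambda)$ that approximates $e^{\langle q,k\rangle}$ on $\mathcal B\times\mathcal B$ with relative error at most $\varepsilon/16$.*

When $R>L$, the Taylor order is proportional to $R$. To lower it, we start from the Gaussian integral behind the positive random features of Choromanski et al. (2021) and discretise it on a lattice. The resulting features are monomials in exponentials of the coordinates. App. C proves the following.

**Lemma 3 (Lattice guarantee).** *Let $d\le L\le R$. In time $2^{O(d)}$ one can specify $2^{O(d)}$ monomial kernels, of order $\lceil8\sqrt{RL}\rceil$ and height $O(d\Lambda)$, whose sum approximates $e^{\langle q,k\rangle}$ on $\mathcal B\times\mathcal B$ with relative error at most $\varepsilon/16$.*

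### 2.3 Vandermonde products with Kakeya curves

To apply a monomial kernel, we compute weighted moments of the keys and then evaluate a polynomial at the queries. Done directly, each step costs one operation per token and monomial.

Modular arithmetic offers a shortcut (Kedlaya and Umans, 2011). Modulo a suitable prime, each point determines a curve that stays inside a small fixed set, and a homogeneous polynomial's restriction to that curve reveals its value at the point (Björklund et al., 2017). Tabulating derivatives allows a still smaller set (Bhargava et al., 2022a,b).

The next theorem, proved in App. D, adapts the algorithm of Bhargava et al. (2022b). We need a version for total degree, with a free table-size parameter $P$, that also computes moments.

**Theorem 1 (Vandermonde guarantee).** *Fix positive integers $d,s,P,b,n$, and assume that all inputs are integers of at most $b$ bits. There is a bound*
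$$T=\binom{2\lfloor s/P\rfloor+d}{d}\;b\;\big(2dsP\log(2nb)\big)^{O(1)}$$
*for which the following tasks can be performed exactly and deterministically.*

*(a) From $(c_\alpha)_{|\alpha|\le s}$, build a table in time $(P+1)^dT$. Then, given any $x\in\mathbb Z^d$, return $\sum_\alpha c_\alpha x^\alpha$ in time $T$.*

*(b) After initialisation in time $(P+1)^dT$, insert up to $n$ pairs $(y_l,v_l)\in\mathbb Z^d\times\mathbb Z$ in time $T$ each. On any request, return all the moments $\big(\sum_lv_ly_l^\alpha\big)_{|\alpha|\le s}$ in time $(P+1)^dT$.*

For $P=\lceil s/d\rceil$, the binomial factor is at most $8^d$, however large the number of monomials.

### 2.4 Controlling precision via digit splitting

The factor $s^{O(1)}$ in Thm. 1 is too costly at very high precision. We reduce it by writing exponents in a small base, which is the inverse Kronecker substitution of Kedlaya and Umans (2011). Rounding only after the substitution keeps all integers short. The proof is in App. E.

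**Lemma 4 (Fast monomial kernel sums).** *Let $\kappa$ be a monomial kernel of order $s\ge1$ and integer height $H$. There are a function $\tilde\kappa$ with $|\tilde\kappa-\kappa|\le e^{-H}$ and a bound*
$$U=2^{O(d+\sqrt{d\log H})}H\log^{O(1)}(3n)$$
*with the following properties. Up to $n$ pairs $(k_l,v_l)$, with $k_l\in\mathcal B$ and $v_l\in[-1,1]\cap2^{-H}\mathbb Z$, can be inserted in time $U$ each. Initialisation, and the construction of a table from the pairs inserted so far, each take time $(1+s/d)^dU$. Given any $q\in\mathcal B$, the table yields $\sum_l\tilde\kappa(q,k_l)v_l$ exactly in time $U$.*

### 2.5 Summary of the methodology

**Algorithm 1: TabCat**

1. **Set up.** Let $s=\lceil8s_\star\rceil$. Take the Taylor kernel if $R\le L$, and the lattice kernels otherwise. For each kernel and each column of $(\mathbf V,\mathbf 1)$, initialise the structure of Lem. 4.
2. **Insert.** Add each key and its rounded value to every structure.
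3. **Tabulate.** Build every table.
4. **Look up.** For each query, sum the table outputs over the kernels. Divide the $d$ value sums by the sum for the column $\mathbf 1$.

Only Set up and Tabulate pay for the rank, and each runs once.

## 3 Approximation Guarantees

Schröder and Mackey (2026, Thm. 2) guarantee $\mathbb E\|\mathbf O-\widehat{\mathbf O}\|_{\max}\le3n^{-a}\|\mathbf V\|_{\max}$ for a coreset of size
$$r\ge1+\pi^{-1/2}\,r_{\mathrm W}\log(n^{2a+\sigma+3\gamma}).$$
Selecting that coreset costs order $nr^2$ arithmetic operations. Our main result, proved in App. F, makes the dependence on the rank additive.

**Theorem 2 (TabCat guarantee).** *Let $L\ge d$. On every input, Alg. 1 satisfies*
$$\|\mathbf O-\widehat{\mathbf O}\|_{\max}\le e^{-L}\|\mathbf V\|_{\max}$$
*and runs in time*
$$(m+n+r_\star)\,\mathcal T,\qquad\text{where}\quad \mathcal T=2^{O(d+\sqrt{d\log\Lambda})}\,\Lambda\,\log^{O(1)}(3n).$$
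*Each insertion and each lookup costs $\mathcal T$, while Set up and Tabulate cost $r_\star\mathcal T$. In the setting of (2), we always have $r_\star\le r_{\mathrm W}$.*

The condition $L\ge d$ is automatic when $a\ge\frac12$ and $d\le\frac12\log n$. Moreover, $\mathcal T=\Lambda n^{o(1)}$ whenever $d\in o(\log n)$ and $\Lambda\in n^{O(1)}$. Tab. 1 compares the resulting guarantees.

**Table 1: High-accuracy guarantees.** We take $m=n$, $d\in o(\log n)$ and $R=L\ge\frac12\log n$, so all three methods have rank $r=(L/d)^dn^{o(1)}$. Each arithmetic operation of the earlier methods is charged $L$ bit operations. The last column takes fixed $d$ and fixed $0<t\le1/d$. Terms $o(1)$ in exponents of $n$ are omitted in the second and last columns.

| Approximation | Time | Largest $L$ with time $n^{1+o(1)}L$ | Error in time $n^{1+t}$ |
|---|---|---|---|
| WildCat | $nr^2L$ | $d\,n^{o(1/d)}$ | $\exp(-n^{t/(2d+1)})$ |
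| Polynomial features | $nrL$ | $d\,n^{o(1/d)}$ | $\exp(-n^{t/(d+1)})$ |
| **TabCat** | $(n+r)L$ | $d\,n^{1/d}$ | $\exp(-n^{t})$ |

**Corollary 1 (Near-linear time up to full rank).** *Let $m=n$, $d\to\infty$ and $d\in o(\log n)$. If*
$$\tfrac12\log n\le L\le dn^{1/d}\qquad\text{and}\qquad RL\le d^2n^{2/d},$$
*then TabCat attains error $e^{-L}\|\mathbf V\|_{\max}$ in time $n^{1+o(1)}$.*

*Proof.* In both cases of its definition, $s_\star\le dn^{1/d}$. By (1), $r_\star\le(2e)^dn=n^{1+o(1)}$. Since $d\to\infty$, we also have $\Lambda\in n^{o(1)}$, and hence $\mathcal T\in n^{o(1)}$. ∎

For example, take $d=\lfloor\log n/\log\log n\rfloor$. WildCat's near-linear guarantee covers $R,L\le(\log n)^{1+o(1)}$. Cor. 1 allows $R=L=d\log n$, which is error $n^{-d}$. At these parameters $r_{\mathrm W}\ge n^{1-o(1)}$, so the coreset guarantee retains essentially every key. If polynomially small error suffices, Cor. 1 allows logits of size $(\log n)^{3-o(1)}$.

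At higher precision the output itself is super-linear in $n$, and TabCat keeps pace with it.

**Corollary 2 (Optimal bit complexity).** *Let $m=n$, $d\in o(\log n)$, $\frac12\log n\le L\le dn^{1/d}$ and $1\le R\le L$. TabCat attains error $e^{-L}\|\mathbf V\|_{\max}$ in time $n^{1+o(1)}L$. Every algorithm with this error guarantee needs time $\Omega(nL)$.*

*Proof.* As above, $r_\star\le n^{1+o(1)}$. Also $\Lambda\le4L\in n^{O(1)}$, so $\mathcal T=Ln^{o(1)}$.

For the lower bound, split the keys as evenly as possible between $\pm e_1$, with corresponding values $\pm e_1$. The query $x_ie_1$ with $x_i\in[0,1]$ has output $\tanh(x_i+c)\,e_1$, for a fixed $|c|<1$. The slope of this function is bounded below. Hence there are $e^{\Omega(nL)}$ query matrices, no two of which admit a common answer, and some answer has $\Omega(nL)$ bits. ∎

No explicit low-rank factorisation achieves these runtimes across the stated ranges. This follows from a standard Vandermonde conditioning argument, given in App. G.

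**Proposition 1 (Rank barrier).** *Let $R\le L$ and $m,n\ge r_\star$. There are $\mathbf Q,\mathbf K$ for which every matrix $\widehat{\mathbf S}$ satisfying $\|\widehat{\mathbf S}\mathbf V-\mathbf O\|_{\max}\le e^{-L}\|\mathbf V\|_{\max}$ for all $\mathbf V$ has rank at least $20^{-d}r_\star$.*

At $R=L=dn^{1/d}/10$ with $d\in o(\log n)$, the factors of such a matrix have $n^{2-o(1)}$ entries.

Once $d\in\Omega(\log n)$, the factor $2^{O(d)}$ in Thm. 2 is no longer negligible. The next result, proved in App. H, avoids it.

**Theorem 3 (Guarantees in any dimension).** *In the setting of (2), error $n^{-a}\|\mathbf V\|_{\max}$ can be attained deterministically within either of the following times:*

*(a) $(m+n+\sqrt{r_{\mathrm W}})\;r_{\mathrm W}^{0.69}\;(d\Lambda\log n)^{O(1)}$;*

*(b) $\big(m+n+(P+1)^d\big)\;n^{\mathcal E(2\sigma/P,\,\delta)}\;(dP\Lambda\log n)^{O(1)}$, for any integer $P\ge1$.*

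Fix $a$, $\gamma$ and $\delta\le\frac12$, and let $m=n$. The choice $P=\lfloor e^{1/\delta}\rfloor-1$ satisfies $(P+1)^d\le n$ and $P\ge e^{1/\delta}/2$. Up to $o(1)$, part (b) then lowers the runtime exponent from
$$1+2\mathcal E(\sigma,\delta)\qquad\text{to}\qquad1+\mathcal E(4\sigma e^{-1/\delta},\delta).$$
For $a=\gamma=1$ and $\delta=0.1$, the first exceeds $2$ and the second is below $1.01$.

**Guarantees for streaming generation.** The table serves as a compressed KV cache that is correct for all queries in $\mathcal B$ at once, including adaptively chosen ones. It can also be refreshed as tokens arrive.

**Corollary 3 (Causal attention).** *Let $L\ge d$. Causally masked attention over $n$ tokens can be computed online, with the error of Thm. 2, in time $O\big((n\sqrt{r_\star}+r_\star)\mathcal T\big)$ and with $O(r_\star\mathcal T)$ bits of memory.*

*Proof.* Insert each token on arrival, and run Tabulate after every $\lceil\sqrt{r_\star}\rceil$ tokens. Buffer the tokens that arrived since the last rebuild. For each query, add their contributions to the table sums directly, computing each exponential with relative error $\varepsilon/8$. The rebuilds and the buffer each cost $O(\sqrt{r_\star}\,\mathcal T)$ per token, amortised. The error analysis of App. F applies to each row separately. ∎

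### 3.1 Additional related work

The closest techniques come from multipoint evaluation. Thm. 1(a) is a variant of the algorithm of Bhargava et al. (2022b), and Ghosh et al. (2023) give near-linear numerical evaluation for polynomials of bounded individual degree. We do not claim these ideas. Our contribution is the attention guarantee, which also requires the transposed operation, total-degree accounting with only $2^{O(d)}$ loss, and relative-error monomial features of order $\sqrt{RL}$.

Square-root dependence on $R$ has precedents. Sui et al. (2026) bound the rank of softmax attention by $C_d(1+R/\varepsilon^2)^{d/2}$ and show that the exponent $d/2$ is sharp. Chan (2018) uses polynomials of square-root degree in geometric approximation, and Dao et al. (2017) build kernel features by quadrature. The fast Gauss transform (Greengard and Strain, 1991) handles large inputs by subdividing space, but still evaluates a full expansion at each point.

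Gupta et al. (2026) and Huang and Chen (2026) treat arbitrary temperature in fixed dimension. The latter obtain near-linear time for $d\le3$ and exponent $2-2/(\lfloor d/2\rfloor+1)$ beyond it. For fixed $d$ and polynomially large $R$, their algorithms can be faster than ours. Liberty et al. (2026) and Chen et al. (2026) bound coreset size and streaming memory, respectively.

The quadratic lower bounds of Alman and Song (2023) and Haverbeck et al. (2026) assume the strong exponential time hypothesis, whose refutation has since been announced (see MIT Hardness Group et al., 2026). None of our results depends on that hypothesis or on its refutation.

## 4 Conclusions

In sub-logarithmic dimension, attention needs to pay for its approximation rank only once. This extends near-linear computation from near-constant rank to full rank and determines the bit complexity over a wide range of precisions.

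Several limitations remain. Our results are asymptotic, the constants are large, and we report no experiments. Unlike WildCat, TabCat does not return a subset of the keys. For $d\in\Omega(\log n)$ we improve the runtime exponent but do not enlarge the near-linear regime. Finally, we do not know whether the $r_\star$ term is necessary when $n<r_\star<n^2$, or whether causal attention admits an additive bound.

## References

- Alman, J. and Song, Z. Fast attention requires bounded entries. NeurIPS, 2023.
- Bhargava, V., Ghosh, S., Kumar, M., and Mohapatra, C. K. Fast, algebraic multivariate multipoint evaluation in small characteristic and applications. STOC, 2022a. arXiv:2111.07572.
- Bhargava, V., Ghosh, S., Guo, Z., Kumar, M., and Umans, C. Fast multivariate multipoint evaluation over all finite fields. FOCS, 2022b. arXiv:2205.00342.
- Björklund, A., Kaski, P., and Williams, R. Generalized Kakeya sets for polynomial evaluation and faster computation of fermionants. IPEC, 2017.
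- Brent, R. P. Fast multiple-precision evaluation of elementary functions. J. ACM, 1976.
- Chan, T. M. Applications of Chebyshev polynomials to low-dimensional computational geometry. J. Comput. Geom., 2018.
- Chen, J. Y., Feng, Y., Indyk, P., Kapralov, M., Kochetkova, E., and Prokhorov, B. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.
- Choromanski, K., et al. Rethinking attention with Performers. ICLR, 2021.
- Coppersmith, D. and Winograd, S. Matrix multiplication via arithmetic progressions. J. Symbolic Comput., 1990.
- Dao, T., De Sa, C., and Ré, C. Gaussian quadrature for kernel features. NeurIPS, 2017.
- von zur Gathen, J. and Gerhard, J. *Modern Computer Algebra*, 3rd ed. Cambridge University Press, 2013.
- Ghosh, S., Harsha, P., Herdade, S., Kumar, M., and Saptharishi, R. Fast numerical multivariate multipoint evaluation. FOCS, 2023. arXiv:2304.01191.
- Greengard, L. and Strain, J. The fast Gauss transform. SIAM J. Sci. Stat. Comput., 1991.
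- Gupta, S., Huang, B., Saha, B., Xu, Y., and Ye, C. Subquadratic algorithms and hardness for attention with any temperature. ICLR, 2026.
- Haverbeck, L., Amo Alonso, C., Posada-Moreno, A. F., Trimpe, S., and Pavone, M. Efficiently approximating attention is hard. arXiv:2609.37261, 2026.
- Huang, Z. and Chen, G. Softmax attention with any temperature in fixed dimension: Matching the best known maximum-inner-product bounds. arXiv:2611.06055, 2026.
- Kedlaya, K. S. and Umans, C. Fast polynomial factorization and modular composition. SIAM J. Comput., 2011.
- Korobov, N. M. The approximate computation of multiple integrals. Dokl. Akad. Nauk SSSR, 1959.
- Liberty, E., Andoni, A., and Kleiner, E. Nearly optimal attention coresets. arXiv:2605.05602, 2026.
- Linnik, Yu. V. On the least prime in an arithmetic progression. Mat. Sbornik, 1944.
- MIT Hardness Group et al. ETH is dead, long live SH. arXiv:2611.02650, 2026.
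- Nüsken, M. and Ziegler, M. Fast multipoint evaluation of bivariate polynomials. ESA, 2004.
- Schröder, T. and Mackey, L. WildCat: Near-linear attention in theory and practice. arXiv:2602.10056, 2026.
- Sui, Y., Zhang, J., and Tang, Y. Intrinsic interaction geometry controls the low-rank complexity of softmax attention. arXiv:2608.28150, 2026.
- Vaswani, A., et al. Attention is all you need. NeurIPS, 2017.

## A Proof of Lem. 1: Relative error guarantee

Since $\sum_l\mathbf A_{il}(\mathbf V_{lj}-\mathbf O_{ij})=0$, the error in entry $(i,j)$ equals
$$\frac{\sum_l(\widehat{\mathbf A}_{il}-\mathbf A_{il})(\mathbf V_{lj}-\mathbf O_{ij})}{\sum_l\widehat{\mathbf A}_{il}}.$$
The numerator has modulus at most $2\eta\|\mathbf V\|_{\max}\mathbf D_{ii}$. The denominator is at least $\mathbf D_{ii}/2$. ∎

## B Proof of Lem. 2: Taylor guarantee

By the multinomial theorem, the kernel is the degree-$s$ Taylor polynomial of $e^x$ at $x=\langle q,k\rangle\in[-R,R]$. Let $\psi(y)=y\log(y/(eR))$, so that $\psi'(y)=\log(y/R)$. The Lagrange remainder bounds the relative error by
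$$e^RR^{s+1}/(s+1)!\le e^{R-\psi(s+1)}.$$
As $e^3>16$, it suffices to show $\psi(s+1)\ge L+R+3$.

**Case (i).** Put $\lambda=\log(eL/R)\ge1$. Then $s_\star=L/\lambda\ge R$, so $\psi$ is increasing beyond $s_\star$. Using $\log(8/e)\ge1$ and $\log\lambda\le\lambda/e$,
$$\psi(s+1)\ge\psi(8s_\star)\ge\frac{8L}\lambda(\lambda-\log\lambda)\ge5L\ge L+R+3.$$

**Case (ii).** Let $y_0=(L+R)/W_0\big(\frac{L+R}{eR}\big)$. The identity $W_0(x)e^{W_0(x)}=x$ gives $y_0\ge eR$ and $\psi(y_0)=L+R$. Since $\rho_0>e$ and $L\ge\frac12\log n$,
$$\sigma\log n=\frac{L+R}{W_0\big(\frac{\frac12\log n+R}{\rho_0R}\big)}\ge y_0.\tag{3}$$
Thus $s+1\ge y_0+3$, and the claim follows from $\psi'\ge1$ on $[y_0,\infty)$.

**Height.** Take $w=1$, $x(q)=q$ and $c_\alpha=1/\alpha!$. The numbers $|q_j|^\ell\le(1+R)^s$ and $\alpha!\le s^s$ are at most $e^{O(\Lambda\log\Lambda)}$. Repeated squaring and product trees compute them in the required time. ∎

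## C Proof of Lem. 3: Lattice guarantee

Let $\phi$ be the standard Gaussian density on $\mathbb R^d$. Set $h=\sqrt{d/L}\le1$, $s=\lceil8\sqrt{RL}\rceil$ and $y=q+k$, so that $\|y\|_2\le2\sqrt R$. Expanding the square gives, for every $z$,
$$e^{\langle q,k\rangle}\phi(z-y)=\phi(z)\;e^{\langle z,q\rangle-\|q\|_2^2/2}\;e^{\langle z,k\rangle-\|k\|_2^2/2}.\tag{4}$$

**Choosing the lattice.** We use a rule of Korobov (1959). Pick a prime $M\in(d8^d,2d8^d]$. There are at most $2^d\binom{2d}d\le8^d$ nonzero $\xi\in\mathbb Z^d$ with $\|\xi\|_1\le d$. For each, $\sum_j\xi_jX^{j-1}$ is a nonzero polynomial modulo $M$, and so has fewer than $d$ roots. Hence some residue $u$ is a root of none of them, and exhaustive search finds it in time $2^{O(d)}$.

Put $g=(1,u,\dots,u^{d-1})$. Let $\mathcal C\subset[0,1)^d$ consist of the $M$ points $ig/M\bmod1$ with $0\le i<M$.

**Discretisation error.** By Poisson summation,
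$$I(y)\triangleq\frac{h^d}M\sum_{c\in\mathcal C}\ \sum_{z\in h(c+\mathbb Z^d)}\phi(z-y)=\sum_{\xi:\ \langle\xi,g\rangle\equiv0\ (M)}e^{-\theta\|\xi\|_2^2}\,e^{-2\pi\mathrm i\langle\xi,y\rangle/h},$$
where $\theta=2\pi^2L/d$. Every nonzero $\xi$ in the last sum has $\|\xi\|_2^2\ge\|\xi\|_1>d$. Since $\sum_{j\in\mathbb Z}e^{-|j|}<e$ and $d\le L$,
$$|I(y)-1|\le e^{-(\theta-1)d}\sum_{\xi\in\mathbb Z^d}e^{-\|\xi\|_1}\le e^{-(\theta-2)d}\le e^{-17L}.$$

**Truncation error.** Split each coset into $2^d$ orthants, indexed by $\chi\in\{\pm1\}^d$. The points of one orthant are
$$z_\alpha=z_0+h(\chi_j\alpha_j)_{j\le d},\qquad\alpha\in\mathbb N_0^d,$$
where $(z_0)_j=hc_j$ if $\chi_j=1$ and $(z_0)_j=h(c_j-1)$ otherwise.

Discard all points with $|\alpha|>s$. Such a point has $\|z_\alpha\|_2\ge h|\alpha|/\sqrt d>8\sqrt R$, and so $\|z_\alpha-y\|_2^2>36L$. Therefore
$$\phi(z_\alpha-y)\le e^{-9L}(2\pi)^{-d/2}e^{-\|z_\alpha-y\|_2^2/4}.$$
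By unimodality, $h\sum_{j\in\mathbb Z}e^{-(hj+x)^2/4}\le h+2\sqrt\pi\le2\sqrt{2\pi}$ for all real $x$. The discarded part of $I(y)$ is thus at most $2^de^{-9L}\le e^{-8L}$. The retained part is within $e^{-17L}+e^{-8L}\le\varepsilon/16$ of $1$.

**Monomial form.** Multiply the retained part by $e^{\langle q,k\rangle}$ and apply (4). Each of the $2^dM$ orthants contributes a kernel of order $s$ with
$$x_j(q)=e^{h\chi_jq_j},\qquad w(q)=e^{\langle z_0,q\rangle-\|q\|_2^2/2},\qquad c_\alpha=h^d\phi(z_\alpha)/M.$$
Here $x_j(q)^\ell\le e^{9\sqrt dR}$ for $\ell\le s$, while $w(q)\le e^{d/2}$ and $c_\alpha\le1$. All the exponents have modulus $O(d\Lambda)$. Exponentials, square roots and $\pi$ can be computed to $b$ bits in time $b\log^{O(1)}b$ (Brent, 1976). The height is therefore $O(d\Lambda)$. ∎

## D Proof of Thm. 1: Vandermonde guarantee

Write $\mu=\lfloor s/P\rfloor$ and $N=\binom{2\mu+d}d$. We first work over $\mathbb F_p$ for a prime $p=Pt+1$. The set $\mathcal H=\{y^t:y\in\mathbb F_p\}$ has $P+1$ elements.

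For $f=\sum_{|\alpha|\le s}c_\alpha X^\alpha$, let $f_\ell$ be the homogeneous part of degree $\ell$. Define its Hasse derivatives by $f_\ell(X+Z)=\sum_\nu f_\ell^{(\nu)}(X)Z^\nu$. The table is the image of $c$ under the linear map
$$(\mathbf Tc)_{\ell,\zeta,u,\nu}=f_\ell^{(\nu)}(u-\zeta\mathbf 1),\qquad0\le\ell\le s,\quad\zeta\in\mathcal H,\quad u\in\mathcal H^d,\quad|\nu|\le\mu.$$

**Applying $\mathbf T$ and its transpose.** Fix $(\ell,\zeta)$ and eliminate one variable at a time. The stage-$j$ array is indexed by
$$(u_1,\dots,u_j;\ \nu_1,\dots,\nu_j;\ \alpha_{j+1},\dots,\alpha_d),\qquad\sum_{i\le j}\nu_i\le\mu,\quad\sum_{i>j}\alpha_i\le s.$$
Stage $0$ holds the coefficients of $f_\ell$. A stage-$j$ entry is the sum, over admissible $\alpha_j\ge\nu_j$, of $\binom{\alpha_j}{\nu_j}(u_j-\zeta)^{\alpha_j-\nu_j}$ times the corresponding stage-$(j-1)$ entry. Stage $d$ then holds the required derivatives.

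A stage-$j$ index is determined by the two vectors
$$(u_1,\dots,u_j,\alpha_{j+1}\bmod P,\dots,\alpha_d\bmod P)\quad\text{and}\quad(\nu_1,\dots,\nu_j,\lfloor\alpha_{j+1}/P\rfloor,\dots,\lfloor\alpha_d/P\rfloor).$$
The first takes at most $(P+1)^d$ values. The second has coordinate sum at most $2\mu$, and so takes at most $N$ values.

Each stage is therefore an explicit matrix with at most $(s+1)(P+1)^dN$ nonzero entries. Applying these matrices in order, for every $(\ell,\zeta)$, applies $\mathbf T$. Applying their transposes in reverse order and summing over $(\ell,\zeta)$ applies $\mathbf T^\top$. Both take time $(P+1)^dN(dsp)^{O(1)}$. The case $j=0$ also shows that
$$\binom{s+d}d\le(P+1)^dN.\tag{5}$$

**Reading the table along a curve.** Given $x\in\mathbb F_p^d$, define
$$g_j(Y)=(Y+x_j/t)^t-Y^t=x_jY^{t-1}+\text{lower-order terms}.$$
By homogeneity, $F_\ell(Y)\triangleq f_\ell(g(Y))$ has degree at most $\ell(t-1)$, and its coefficient of $Y^{\ell(t-1)}$ is $f_\ell(x)$.

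For each $y\in\mathbb F_p$, we have $g(y)=u-\zeta\mathbf 1$ with $u_j=(y+x_j/t)^t\in\mathcal H$ and $\zeta=y^t\in\mathcal H$. Moreover,
$$F_\ell(y+Z)\equiv\sum_{|\nu|\le\mu}f_\ell^{(\nu)}(g(y))\,\big(g(y+Z)-g(y)\big)^\nu\pmod{Z^{\mu+1}}.$$
The table thus gives $F_\ell$ modulo $(Y-y)^{\mu+1}$ for every $y$. These residues determine $F_\ell$ linearly, because
$$\deg F_\ell\le st<(\mu+1)Pt<(\mu+1)p.$$

Solving this linear system of size $(\mu+1)p$ and summing over $\ell$ yields a vector $\lambda_x$, independent of $f$, with $f(x)=\lambda_x^\top\mathbf Tc$. It has at most $(s+1)pN$ nonzero entries, and it is computed in time $N(dsp)^{O(1)}$. This proves (a) over $\mathbb F_p$.

Since the identity holds for every $c$, we have $\mathbf T^\top\lambda_x=(x^\alpha)_{|\alpha|\le s}$. For (b), maintain $\sum_lv_l\lambda_{y_l}$ by sparse updates, and apply $\mathbf T^\top$ to it on request.

**Finding enough primes.** Linnik's theorem (1944) gives an absolute constant $C$ such that, for every $k\ge2$, some prime $p\le k^C$ satisfies $p\equiv1\pmod k$. Apply it with $k=Pj$ for each prime $j\le J$. A given $p$ arises from at most $\log_2p$ choices of $j$, since each divides $p-1$. We obtain at least $\pi(J)/(C\log_2(PJ))$ distinct primes congruent to $1$ modulo $P$, where $\pi$ counts primes.

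By Chebyshev's bound $\pi(J)\in\Omega(J/\log J)$, for any $b'$ there are $b'$ such primes of size $(2Pb')^{O(1)}$. Trial division finds them in time $(2Pb')^{O(1)}$.

**Lifting to the integers.** Every desired output has modulus below $2^{b_1}$, where $b_1=(s+1)b+ds+\lceil\log_2n\rceil$. It is determined by its residues modulo the first $b_1+1$ primes $p'$, each of which has $O(\log b_1)$ bits. Simultaneous reduction and Chinese remaindering cost $b_1\log^{O(1)}b_1$ per integer (von zur Gathen and Gerhard, 2013, Ch. 10). By (5), these costs fit the stated bounds.

For each $p'$, replace all inputs by their residues in $[0,p')$ and regard the result as a new integer problem. Its outputs are nonnegative, are congruent to the desired ones modulo $p'$, and have $b_2\in O(s\log b_1+ds+\log n)$ bits. We compute them exactly by running the finite-field algorithm for $b_2$ primes $p\equiv1\pmod P$ of size $(2Pb_2)^{O(1)}$ and remaindering.

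In total we use $(b_1+1)b_2$ finite-field structures, each with $p\le(2dsP\log(2nb))^{O(1)}$. This gives the stated $T$. ∎

## E Proof of Lem. 4: Fast monomial kernel sums

Set
$$\tau=\big\lceil\sqrt{\log(H)/d}\big\rceil,\qquad B=\big\lceil(1+s/d)^{1/\tau}\big\rceil,\qquad d'=d\tau,\qquad s'=d'B.$$

**Splitting the exponents.** For $|\alpha|\le s$, write $\alpha_j=\sum_{i=0}^{\tau-1}\alpha'_{ji}B^i$ with $0\le\alpha'_{ji}<B$ for $i<\tau-1$. The top digits sum to at most $s/B^{\tau-1}\le dB$. Hence $\alpha\mapsto\alpha'\in\mathbb N_0^{d'}$ is injective, and $|\alpha'|\le s'$.

Let $x'_{ji}=x_j^{B^i}$ if $B^i\le s$. Otherwise the digit $\alpha'_{ji}$ always vanishes, and we let $x'_{ji}=0$. Then $x^\alpha=(x')^{\alpha'}$ and $|x'_{ji}|\le e^H$.

**Rounding.** Replace each of $w$, $c_\alpha$ and $x'_{ji}$ by a multiple of $2^{-b}$ within distance $2^{-b}$. Mark rounded quantities with a tilde, and let $\tilde\kappa$ be the resulting function.

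There are at most $(s+1)^d$ terms. Each is a product of at most $F=2s'+3$ factors of modulus at most $2e^H$. Therefore
$$|\tilde\kappa-\kappa|\le(s+1)^dF\,2^{-b}(2e^H)^F\le e^{-H}$$
for a suitable integer $b\in O(s'H)$ with $b\ge H$.

**Exact computation.** Apply Thm. 1 in dimension $d'$, with order $s'$ and $P=B$.

- To insert $(k,v)$, insert the point $2^b\tilde x'(k)$ with weight $2^{2b}\tilde w(k)v$.
- To tabulate, request the moments. Multiply moment $\alpha'$ by the integer $2^{b+2b(s'-|\alpha'|)}\tilde c_\alpha$, and set moments outside the image of $\alpha\mapsto\alpha'$ to zero. Build the table for these coefficients.
- To answer $q$, evaluate at $2^b\tilde x'(q)$ and multiply by $2^{-b(2s'+3)}\tilde w(q)$.

The result is exactly $\sum_l\tilde\kappa(q,k_l)v_l$. All inputs to Thm. 1 have $O(s'b+\log n)$ bits.

**Cost.** The binomial factor in Thm. 1 is $\binom{3d'}{d'}\le8^{d'}$. The table factor is $(B+1)^{d'}\le3^{d'}(1+s/d)^d$. Finally,
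$$d'\le d+\sqrt{d\log H}\qquad\text{and}\qquad B\le2(1+H)^{1/\tau}\le2^{O(\sqrt{d\log H})}.$$
So $2^{O(d')}$ and every fixed power of $d'$, $s'$, $B$ and $\log H$ are absorbed in $2^{O(d+\sqrt{d\log H})}$. ∎

## F Proof of Thm. 2: TabCat guarantee

Lem. 2(i) or Lem. 3 supplies $2^{O(d)}$ monomial kernels of order $s=\lceil8s_\star\rceil$, whose sum has relative error at most $\varepsilon/16$. Give them a common integer height $H\in O(d\Lambda\log\Lambda)$. Choose it so large that $2^{-H}\le\varepsilon/4$ and that the number of kernels times $e^{-H}$ is at most $e^{-R}\varepsilon/16$.

**Accuracy.** Since $\mathbf A_{il}\ge e^{-R}$, the sum of the rounded kernels has relative error at most $\varepsilon/8$. There are three contributions to the output error.

- Rounding the values into $[-1,1]\cap2^{-H}\mathbb Z$ changes $\mathbf O$ by at most $\varepsilon/4$, because $\mathbf D^{-1}\mathbf A$ is row-stochastic.
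- By Lem. 1, replacing $\mathbf A$ changes the output by at most $\varepsilon/2$.
- The final division is performed to within $\varepsilon/4$.

The total is at most $\varepsilon$.

**Runtime.** We use $2^{O(d)}$ structures from Lem. 4. By (1),
$$(1+s/d)^d\le8^d(1+s_\star/d)^d\le8^dr_\star.$$
Substituting $H$ into Lem. 4 gives the stated costs. Reading the inputs, summing over kernels and dividing also fit within $\mathcal T$ per token.

**Comparison of ranks.** Put $u=L/R$. By (3) and the inequality $W_0(x)\le\log(1+x)$ for $x\ge0$,
$$\sigma\log n\ge\frac{L+R}{\log(1+(1+u)/e)}.$$
If $u\ge1$, the denominator is at most $\log(eu)$, so $\sigma\log n\ge s_\star$. If $u<1$, it is at most $1$, so $\sigma\log n\ge R\ge s_\star$. Monotonicity and homogeneity of $\mathcal E$ now give $r_\star\le r_{\mathrm W}$. ∎

## G Proof of Prop. 1: Rank barrier

Let $J=\lfloor s_\star/(6d)\rfloor$ and $N=(J+1)^d$. Since $J+1\ge(1+s_\star/d)/7$, (1) gives $20^{-d}r_\star\le N\le r_\star$. We show that the rank is at least $N$. For $J=0$ this follows by taking constant values, so assume $J\ge1$.

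Put $\theta=\min\{1,R/(Jd)\}$, and note that $\theta\ge R/L$. For $u\in\{0,\dots,J\}^d$, take the key $\sqrt{\theta/J}\,u$ and the query $-\sqrt{\theta/J}\,u$. These lie in $\mathcal B$. Repeat keys and queries as evenly as possible to reach $n$ and $m$ rows.

On the distinct points, the attention matrix is $\mathbf E^{\otimes d}$, where $\mathbf E_{ij}=z_i^j$ and $z_i=e^{-i\theta/J}$ for $0\le i,j\le J$. The nodes lie in $[1/e,1]$ and satisfy $|z_i-z_j|\ge|i-j|\theta/(eJ)$. The columns of $\mathbf E^{-1}$ hold the coefficients of the Lagrange polynomials, so
$$\|\mathbf E^{-1}\|_{\infty\to\infty}\le\sum_{i=0}^J\frac{(2eJ/\theta)^J}{i!\,(J-i)!}\le(4e^2/\theta)^J.$$

Let $\mathbf S$ be the $N\times N$ softmax map from values that are constant on repeated keys to outputs at the distinct queries. Row sums of $\mathbf A$ are at most $n$, and every key has multiplicity at least $n/(2N)$. Using $2N\le e^{2Jd}$,
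$$\|\mathbf S^{-1}\|_{\infty\to\infty}\le2N(4e^2L/R)^{Jd}\le(4e^4L/R)^{Jd}<(eL/R)^{6Jd}\le e^L.$$
If $\widehat{\mathbf S}$ had rank below $N$, it would annihilate a nonzero value vector $v$ that is constant on repeated keys. Its error on $v$ would be $\|\mathbf Sv\|_\infty>e^{-L}\|v\|_\infty$, a contradiction. ∎

## H Proof of Thm. 3: Guarantees in any dimension

Use the Taylor kernel of order $s=\lceil\sigma\log n\rceil+2$. We have $\sigma\log n\le(L+R)/W_0(1/\rho_0)$, so $s\in O(\Lambda)$ and Lem. 2(ii) applies.

Round as in Apps. E and F, without splitting exponents. What remains is to compute moments and evaluate polynomials exactly, with integers of $(d\Lambda\log n)^{O(1)}$ bits. Raising the order by one multiplies the number of monomials by at most $d+1$. Hence
$$r\triangleq\binom{s+d}d\le(d+1)^3r_{\mathrm W},\qquad\binom{2\lfloor s/P\rfloor+d}d\le(d+1)^6n^{\mathcal E(2\sigma/P,\delta)}.$$
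Part (b) now follows from Thm. 1.

For (a), we use the reduction to matrix multiplication of Nüsken and Ziegler (2004), with a split suited to total degree. Identify $\alpha$ with the monotone lattice path from $(0,0)$ to $(d,s)$ that takes $\alpha_j$ vertical steps at abscissa $j-1$ and the remaining ones at abscissa $d$.

The number of paths into the node $(j,i)$ is $\binom{i+j}j$, and it grows by a factor of at most $s+d$ per step. Cut each path at the first node where this number is at least $\sqrt r$. Such a node has at most $(s+d)\sqrt r$ prefixes. It has at most $\sqrt r$ suffixes, because distinct prefix–suffix pairs give distinct paths. Each monomial is the product of a prefix monomial and a suffix monomial.

For each of the at most $(s+1)(d+1)$ cut nodes, let $\mathbf F$ and $\mathbf G$ hold the prefix and suffix monomials, with one row per point.

- The moments for that node are entries of $\mathbf F_{\mathbf K}^\top\operatorname{diag}(v)\,\mathbf G_{\mathbf K}$.
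- Its contributions to the evaluations are the row sums of the entrywise product $(\mathbf F_{\mathbf Q}\mathbf C)\circ\mathbf G_{\mathbf Q}$. Here $\mathbf C$ holds the coefficients of the paths cut at that node and is zero elsewhere.

Partition these products into square blocks of side $\lceil\sqrt r\rceil$. There are $(1+(m+n)/\sqrt r)(sd)^{O(1)}$ block products in all. The matrix multiplication exponent is below $2.38$ (Coppersmith and Winograd, 1990), so each costs $r^{1.19}(d\Lambda\log n)^{O(1)}$. The total is $(m+n+\sqrt r)\,r^{0.69}(d\Lambda\log n)^{O(1)}$, which proves (a). ∎
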